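# Self-excitation in adaptive tracking MPC: a square-root law along a dominant mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well adaptive tracking model predictive control (MPC) with a moving least-squares window identifies a nonlinear plant when no probing signal is added. We consider noise-free trajectories that approach a reachable setpoint no faster than a dominant real mode allows. The plant is square with nondegenerate curvature, and the window is longer than twice the state dimension. Let $\delta$ be the distance of the window from the setpoint. We prove that, infinitely often, the model error is at least of order $\delta^{1/2}$ and the smallest singular value of the data matrix is at most of order $\delta^{3/2}$. For nondegenerate single-input plants with affine output, the reverse bounds also hold infinitely often whenever the model converges to the true linearization. Finally, in every state dimension and for a particular tuning, we find open sets of such plants and of initial data for which state and model converge exponentially with exactly these exponents.

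## 1 Introduction

Strelnikova, Köhler and Berberich [1] control an unknown nonlinear plant by fitting an affine model to its most recent measurements and using that model in tracking MPC [3]. They obtain practical stability under uniform persistence of excitation (PE), as does the direct data-driven scheme [2]. Uniform PE is incompatible with convergence to the setpoint. These results therefore do not say what the algorithm identifies when it converges.

Other recent designs enforce excitation [4], let a probing signal fade [5], or bound the tracking error under gradient adaptation of a parametrized model [6]. For unexcited loops, the classical findings are cautionary. Closed-loop data need not single out the true parameters [7], and adaptation can produce bursts and intermittency [8, 10]. Closest to our work is that of Mareels and Bitmead [9], who found periodic and chaotic gains when a deadbeat estimator is applied to an undermodelled linear plant. Their model mismatch is proportional to the signal. In [1] it is quadratic in the signal.

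This paper shows that quadratic mismatch leads to fractional rates and can make the estimate consistent. The mechanism is as follows. At distance $\delta$ from the setpoint, feedback keeps the data close to a proper subspace. A model error of size $\beta$ moves the data off this subspace by about $\beta\delta$. The Taylor remainder, of size $\delta^2$, then causes a new error of about $\delta^2/(\beta\delta)$. The two errors balance at $\beta\approx\delta^{1/2}$.

We prove three results for the unmodified algorithm.

- **A limit on accuracy (Theorem 1).** Under a spectral gap and a curvature condition, a trajectory that converges without being exceptionally fast cannot have model error $o(\delta^{1/2})$. Its excitation level cannot stay above order $\delta^{3/2}$.
- **A converse (Theorem 2).** For nondegenerate single-input plants with affine output, no other exponents are possible on such a trajectory if the model converges to the true linearization.
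- **Attainment (Theorem 3).** The exponents are attained for the three times continuously differentiable scalar plants of this class, for every window length $N\ge3$. They are attained from open sets of initial data for scalar plants with $N=3$, and for an open set of plants of any order $n$ with $N=3n$, horizon $n$ and unit state weight.

To our knowledge, these rates are new. The main obstacle is that, in a long window, the Taylor remainder could be almost orthogonal to the excitation and hardly affect the estimate. We rule this out by adapting the zero-reflection argument from linear prediction, cf. [11].

Sections 2 and 3 recall the setting and the algorithm. Section 4 contains the results, Section 5 an explicit example, and Section 6 concludes.

*Notation:* $\mathbf 1$ is a vector of ones and $e_k$ is a unit vector. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. Along a trajectory, such bounds are meant for all sufficiently large times, with constants that depend only on the plant and the tuning. A matrix is Schur if its eigenvalues lie in the open unit disc.

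## 2 Preliminaries

### 2.1 Problem setup

The plant is
$$x_{t+1}=f_0(x_t)+Bu_t,\qquad y_t=h_0(x_t)+Du_t, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t,y_t\in\mathbb R^m$, and $f_0,h_0$ of class $C^2$. Inputs lie in a compact set $\mathbb U$, and steady-state inputs in a convex compact set $\mathbb U^{\rm s}\subset\operatorname{int}\mathbb U$.

We suppose that the setpoint is the output of a steady state whose input lies in $\operatorname{int}\mathbb U^{\rm s}$. We move this steady state and the setpoint to the origin. The algorithm commutes with this shift, and the model error and excitation level defined below change only by bounded factors.

With $z=(x,u)$, the right-hand side of (1) becomes
$$Jz+d(x),\qquad J=\begin{bmatrix}A&B\\C&D\end{bmatrix},\qquad d(x)=H(x)+o(\|x\|^2), \tag{2}$$
where $H$ is a vector of $n+m$ quadratic forms.

### 2.2 System identification

A data window is a vector $\zeta=(z_0,\dots,z_{N-1},x_N)$. Put
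$$Z=\begin{bmatrix}z_0&\cdots&z_{N-1}\\1&\cdots&1\end{bmatrix},\quad \Delta=[\,d(x_0)\ \cdots\ d(x_{N-1})\,],\quad \delta=\|\zeta\|,\quad \sigma=\sigma_{\min}(Z).$$
If $Z$ has full row rank, least squares gives a unique affine model $z\mapsto\hat Jz+\hat e$ for the next state and the output. For small $\delta$, its error satisfies
$$E:=[\,\hat J-J\ \ \hat e\,]=\Delta Z^\top(ZZ^\top)^{-1},\qquad \|E\|\lesssim\delta^2/\sigma . \tag{3}$$
We use (3) to define the model also when $\zeta$ is not a trajectory of (1).

## 3 The adaptive tracking MPC scheme

Given a model and a state $x$, the controller of [1] minimizes
$$\sum_{k=0}^{L-1}\big(\|\hat x_k-x^{\rm s}\|_Q^2+\|\hat u_k-u^{\rm s}\|_R^2\big)+\|y^{\rm s}\|_S^2 , \tag{4}$$
where $Q,R,S\succ0$. Here $(\hat x,\hat u)$ is a model trajectory with $\hat x_0=x$, $\hat x_L=x^{\rm s}$ and $\hat u_k\in\mathbb U$. The triple $(x^{\rm s},u^{\rm s},y^{\rm s})$ is a model steady state with $u^{\rm s}\in\mathbb U^{\rm s}$.

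**Algorithm 1** ([1]). Start from initial data $(x_0,u_0,\dots,u_{N-1})$. At each time $t_i=N+ni$:

1. Fit the model to $\zeta_i=(z_{ni},\dots,z_{ni+N-1},x_{t_i})$.
2. Minimize (4) for $x=x_{t_i}$ and apply the first $n$ inputs.

Quantities computed from $\zeta_i$ carry the index $i$. A *run* is an infinite closed-loop trajectory on which every $Z_i$ has full row rank and every optimization problem has a solution.

## 4 Theoretical analysis

### 4.1 Technical assumptions and definitions

**Assumption 1.** $(A,B)$ is controllable, $\begin{bmatrix}A-I&B\\C&D\end{bmatrix}$ is invertible, $L\ge n$, and $N\ge2n+1$.

For $\hat J=J$, the equality constraints of (4) are then independent, and the cost is positive definite on their null space. The optimality system is therefore invertible for $\hat J$ near $J$. Its solution is smooth in $\hat J$ and linear in $(x,\hat e)$. For small $(x,\hat e)$ it satisfies the input constraints, so it is the unique minimizer.

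Apply this solution, with $\hat e=0$, to the linearized plant $(A,B)$. Denote the resulting linear maps by $\Phi(\hat J):x_{t_i}\mapsto x_{t_{i+1}}$ and $\mathcal A(\hat J):\zeta_i\mapsto\zeta_{i+1}$. Write $\Phi=\Phi(J)$ and $\mathcal A=\mathcal A(J)$. Since $\mathcal A$ is block triangular, with diagonal blocks $\Phi$ and a nilpotent shift, it has the same nonzero eigenvalues as $\Phi$.

The least-squares residuals sum to zero, so $\|\hat e\|\lesssim\delta^2+\|E\|\delta$. Hence, for small $\delta$ and $E$, one update of Algorithm 1 gives
$$\zeta^+=\mathcal A(\hat J)\zeta+O(\|\hat e\|+\delta^2)=\mathcal A\zeta+O\big((\|E\|+\delta)\delta\big). \tag{5}$$

**Assumption 2.** $\Phi$ has an algebraically simple eigenvalue $\lambda\in(0,1)$, and its other eigenvalues have modulus less than $\lambda^{3/2}$.

For one input, this is automatic in the small-$S$ regime of [1].

**Proposition 1.** *If $m=1$ and Assumption 1 holds, then Assumption 2 holds for all sufficiently small $S>0$.*

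*Proof.* Use the exact linear model and omit the input constraints. Since $B\neq0$, the optimality system is invertible at $S=0$ too. Thus $\Phi$ is continuous in $S\ge0$.

Let $\mathcal V$ be the optimal cost, extended to a Hermitian form. As in [3], shifting the optimal plan gives
$$\mathcal V(\Phi x)\le \mathcal V(x)-\sum_{k<n}\big(\|\hat x_k-x^{\rm s}\|_Q^2+\|\hat u_k-u^{\rm s}\|_R^2\big).$$
For $S=0$, the line of steady states is fixed pointwise and is the kernel of $\mathcal V$. Off this line $\mathcal V$ decreases strictly. So $1$ is a simple eigenvalue, and the others lie in the open unit disc.

For $S>0$, suppose $\Phi x=\rho x$ with $|\rho|\ge1$. Then the sum vanishes and $x=x^{\rm s}$. Steering instead to $(1-\tau)(x^{\rm s},u^{\rm s})$ costs $(1-\tau)^2S|y^{\rm s}|^2+O(\tau^2)$. Optimality forces $y^{\rm s}=0$, and hence $x=0$. Thus $\Phi$ is Schur, and the claim follows by continuity. ∎

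Let $v\ne0$ satisfy $\Phi v=\lambda v$. Let $\bar z_k=(\bar x_k,\bar u_k)$, $k\in\mathbb Z$, be the trajectory of the linear exact-model loop with $\bar x_{N+ni}=\lambda^iv$. Then $\bar z_{k+n}=\lambda\bar z_k$, and $\bar\zeta=(\bar z_0,\dots,\bar z_{N-1},v)$ satisfies $\mathcal A\bar\zeta=\lambda\bar\zeta$.

**Assumption 3.** The matrix $\bar H=[\,H(\bar x_0)\ \cdots\ H(\bar x_{n-1})\,]$ has full column rank.

For $n=1$, this says that $f_0''(0)$ and $h_0''(0)$ do not both vanish. It holds for generic $H$ whenever $\bar x_0,\dots,\bar x_{n-1}$ are independent, since quadratic forms can take arbitrary values on a basis.

The vectors $\bar z_k$ span a subspace of dimension at most $n$ in $\mathbb R^{n+m}$. Choose an invertible matrix $\begin{bmatrix}T\\G\end{bmatrix}$ such that this subspace is $\ker G$. Thus $Gz$ measures the directions that the mode $\lambda$ does not excite. Write
$$\hat J-J=\alpha T+\beta G .$$
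The response of the loop to $\beta$ is described by the linear maps
$$\Gamma\beta=\tfrac{d}{d\tau}\Phi(J+\tau\beta G)v\big|_{\tau=0},\qquad \mathcal L\beta=\tfrac{d}{d\tau}\mathcal A(J+\tau\beta G)\bar\zeta\big|_{\tau=0}.$$

The next assumption is not needed for Theorem 1.

**Assumption 4.** We have $m=1$, the map $h_0$ is affine, $\bar x_0,\dots,\bar x_{n-1}$ are independent, and $\Gamma$ is injective on $\mathbb R^n\times\{0\}$.

Under Assumption 4 we take $Gz=u-K_0x$, where $K_0\bar x_k=\bar u_k$.

Let $\mathcal X$ be the $\mathcal A$-invariant complement of $\bar\zeta$, and let $\Pi$ project onto $\mathcal X$ along $\bar\zeta$. On $\mathcal X$ we use a norm with $\|\mathcal A\chi\|\le\mu\|\chi\|$ for some $\mu<\lambda^{3/2}$. Every window outside $\mathcal X$ has a unique representation
$$\zeta=a(\bar\zeta+s\chi),\qquad s=|a|^{1/2},\quad\chi\in\mathcal X. \tag{6}$$

We call a run *slow* if $\delta_i\to0$ but $\lambda^{-3i/2}\delta_i$ is unbounded. For the linear exact-model loop, this property holds for all initial states outside a hyperplane.

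### 4.2 Auxiliary results

The first lemma is a standard argument of Poincaré–Perron type, cf. [12].

**Lemma 1.** *Under Assumptions 1 and 2, every slow run with $E_i\to0$ eventually has the form (6), with*
$$s_i\chi_i\to0,\qquad a_{i+1}/a_i\to\lambda,\qquad \limsup\|\chi_i\|\lesssim\limsup\|E_i\|/s_i .$$

*Proof.* Write $\zeta_i=a_i\bar\zeta+\Pi\zeta_i$. Both components of the remainder in (5) are bounded by $\varepsilon_i(|a_i|+\|\Pi\zeta_i\|)$, where $\varepsilon_i\to0$.

If $\|\Pi\zeta_i\|>|a_i|$ for all large $i$, then $\|\Pi\zeta_{i+1}\|\le(\mu+2\varepsilon_i)\|\Pi\zeta_i\|$, and the run is not slow. Hence $r_i=\|\Pi\zeta_i\|/|a_i|\le1$ for arbitrarily large $i$. For such $i$,
$$r_{i+1}\le\frac{\mu r_i+2\varepsilon_i}{\lambda-2\varepsilon_i}\le1 .$$
It follows that $r_i\to0$ and $a_{i+1}/a_i\to\lambda$. Applying $\Pi$ to (5) and dividing by $s_{i+1}^3$ gives
$$\|\chi_{i+1}\|\le(\mu\lambda^{-3/2}+o(1))\|\chi_i\|+O(\|E_i\|/s_i+s_i),$$
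which proves the last claim. ∎

Define
$$\Xi=[\,Tz_0\ \cdots\ Tz_{N-1}\,],\qquad W=W(\zeta)=[\,Gz_0\ \cdots\ Gz_{N-1}\,].$$
Let $P_\zeta$ be the orthogonal projector onto $\ker\Xi\cap\mathbf 1^\perp$.

Let $V(\rho)$ be the $n\times N$ matrix formed by the first $N$ columns of $[\,I\ \ \rho I\ \ \rho^2I\ \cdots]$. For $\zeta=\bar\zeta$ we have $\Xi=\bar TV(\lambda)$, where $\bar T=[\,T\bar z_0\ \cdots\ T\bar z_{n-1}\,]$ has full row rank. Put $P=P_{\bar\zeta}$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $a\to0$ and $s\chi\to0$ in (6). Then*
$$\|W\|\lesssim s^3\|\chi\|=o(|a|),\qquad P_\zeta\to P,\qquad \Delta/a^2\to\bar HV(\lambda^2).$$
*If $W$ has one row, then $\sigma\asymp\|WP_\zeta\|$. If $Z$ has full row rank, then*
$$\Delta P_\zeta W^\top=\beta\,WP_\zeta W^\top, \tag{7}$$
$$|a|\|\alpha\|+\|\hat e\|\lesssim a^2+\|\beta\|\|W\|. \tag{8}$$

*Proof.* The matrix $\begin{bmatrix}\Xi/a\\\mathbf 1^\top\end{bmatrix}$ tends to $\begin{bmatrix}\bar TV(\lambda)\\\mathbf 1^\top\end{bmatrix}$. Since $\lambda\ne1$, the first $n+1$ columns of the limit already have full row rank. Together with $W(\bar\zeta)=0$ and (2), this proves the first three claims.

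Next, write
$$W=g\Xi+g'\mathbf 1^\top+WP_\zeta,\qquad |a|\|g\|+\|g'\|\lesssim\|W\|. \tag{9}$$
Row operations that are bounded and have bounded inverses turn $Z$ into the matrix with rows $\Xi$, $\mathbf 1^\top$ and $WP_\zeta$. If $W$ has one row, the last row is orthogonal to the others and has norm $o(|a|)$. The other rows have smallest singular value of order $|a|$. Thus $\sigma\asymp\|WP_\zeta\|$.

Finally, the residual $\Delta-\alpha\Xi-\beta W-\hat e\mathbf 1^\top$ is orthogonal to the rows of $\Xi$ and to $\mathbf 1^\top$. It therefore equals $(\Delta-\beta W)P_\zeta$. Its orthogonality to the rows of $W$ gives (7). The identity $\alpha\Xi+\hat e\mathbf 1^\top=(\Delta-\beta W)(I-P_\zeta)$ gives (8). ∎

The next lemma says that a rapidly decaying signal cannot remain orthogonal to the projected Taylor remainder as the window moves.

**Lemma 3.** *Let $\lambda\in(0,1)$ and $N\ge2n+1$. Then $M(\rho)=V(\lambda^2)PV(\rho)^\top$ is invertible for all complex $\rho$ with $|\rho|<\lambda$.*

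*Proof.* Identify $p\in\mathbb C^N$ with the vector polynomial $p(z)=V(z)p$. The range of $P$ is described by
$$\bar Tp(\lambda)=0,\qquad \mathbf 1^\top p(1)=0 . \tag{10}$$
Suppose $g^\top M(\rho)=0$ with $g\ne0$, and put $p=PV(\lambda^2)^\top g$. Then $p(\rho)=0$.

We first show that $p\neq0$. Otherwise $V(\lambda^2)^\top g=V(\lambda)^\top g'+c\mathbf 1$ for some $g'$ and $c$. Since $N\ge2n+1$, this gives $g_1\lambda^{2j}=g'_1\lambda^j+c$ for $j=0,1,2$, so $c=0$. The equations $g_k\lambda^{2j}=g_k'\lambda^j$ for $j=0,1$ then give $g=0$, a contradiction.

Every $q$ satisfying (10) obeys $p^*q=g^*q(\lambda^2)$. In particular $g^*p(\lambda^2)=\|p\|^2>0$, so $\rho\ne\lambda^2$. Take
$$q(z)=\frac{1-\bar\rho z}{z-\rho}\,p(z).$$
This is a vector polynomial whose components have degrees no larger than those of $p$. It satisfies (10). The scalar factor has modulus one on the unit circle, so $\|q\|=\|p\|$ by Parseval's identity. However,
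$$|p^*q|=\left|\frac{1-\bar\rho\lambda^2}{\lambda^2-\rho}\right|\|p\|^2>\|p\|\|q\|,$$
which contradicts the Cauchy–Schwarz inequality. ∎

### 4.3 The square-root law

**Theorem 1.** *Suppose Assumptions 1–3 hold. There exist $c_1,c_2>0$ such that every slow run satisfies*
$$\limsup_{i\to\infty}\frac{\|E_i\|}{\delta_i^{1/2}}\ge c_1,\qquad \liminf_{i\to\infty}\frac{\sigma_i}{\delta_i^{3/2}}\le c_2 .$$

*Proof.* By (3), the first inequality implies the second. Suppose that $\limsup\|E_i\|/\delta_i^{1/2}<\varepsilon$. We derive a contradiction for all $\varepsilon$ below a threshold that does not depend on the run.

**1) Near-orthogonality.** We have $E_i\to0$, so Lemmas 1 and 2 apply. They give $\delta_i\asymp s_i^2$, $\|\beta_i\|\lesssim\varepsilon s_i$ and $\|W_i\|\lesssim\varepsilon s_i^3$. Dividing (7) by $a_i^2=s_i^4$ yields
$$\|\bar HV(\lambda^2)PW_i^\top\|\lesssim(\varepsilon^2+o(1))\|W_i\|.$$
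By Assumption 3,
$$\|V(\lambda^2)PW_i^\top\|\lesssim\varepsilon^2\|W_i\|. \tag{11}$$

**2) Inversion of the window filter.** Put $\mathbf w_i=[\,Gz_{ni}\ \cdots\ Gz_{ni+n-1}\,]^\top$ and write $M(\rho)=\sum_jM_j\rho^j$. Then
$$V(\lambda^2)PW_i^\top=\sum_jM_j\mathbf w_{i+j}.$$
Let $r=\lambda^{5/4}$. By Lemma 3, $M(\rho)^{-1}=\sum_{l\ge0}M_l'\rho^l$ with $\sum_l\|M'_l\|r^l<\infty$.

Fix $i_0$ such that (11) holds from $i_0$ on. Since $s_{i+1}^3/s_i^3\to\lambda^{3/2}<r$, the number $\Omega=\sup_{i\ge i_0}r^{-i}\|\mathbf w_i\|$ is finite. Absolute convergence therefore gives
$$\mathbf w_i=\sum_{l\ge0}M'_l\,V(\lambda^2)PW_{i+l}^\top .$$
Using (11) and $\|W_{i+l}\|\lesssim r^{i+l}\Omega$, we obtain $\Omega\lesssim\varepsilon^2\Omega$. For small $\varepsilon$ this forces $\Omega=0$. Then $W_{i_0}=0$, contradicting the full row rank of $Z_{i_0}$. ∎

Since $\sigma_i\le\delta_i$, a natural way to reconcile the PE assumption of [1] with convergence is to require only $\sigma_i\ge c\,\delta_i$. Theorem 1 shows that no slow run satisfies this, or even $\sigma_i\ge c\,\delta_i^{\kappa}$ with $\kappa<3/2$. The exponents are the same for all window lengths and weights covered by the assumptions.

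**Theorem 2.** *Suppose Assumptions 1–4 hold. There exist $c_3,c_4>0$ such that every slow run with $E_i\to0$ satisfies*
$$\limsup_{i\to\infty}\frac{\sigma_i}{\delta_i^{3/2}}\ge c_3,\qquad \liminf_{i\to\infty}\frac{\|E_i\|}{\delta_i^{1/2}}\le c_4 .$$

*Proof.* By (3), it suffices to prove the first inequality. Suppose that $\sigma_i\le\varepsilon\delta_i^{3/2}$ for large $i$. We show that $\|E_i\|\lesssim\varepsilon s_i$, which contradicts Theorem 1 for small $\varepsilon$.

**1) The data stay near a fixed hyperplane.** By Lemma 2 and (9),
$$W_i=g_i\Xi_i+g_i'\mathbf 1^\top+O(\varepsilon s_i^3),\qquad g_i\to0,\quad g_i'\to0 .$$
Consecutive windows share $N-n\ge n+1$ samples. Compare the two representations on the first $n+1$ samples of window $i+1$. The rank observation in the proof of Lemma 2 gives
$$|a_i|\|g_{i+1}-g_i\|+|g'_{i+1}-g'_i|\lesssim\varepsilon s_i^3 .$$
Summing these geometrically decaying differences yields $\|g_i\|\lesssim\varepsilon s_i$ and $|g_i'|\lesssim\varepsilon s_i^3$. Hence $\|W_i\|\lesssim\varepsilon s_i^3$.

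**2) The state follows the exact-model loop.** Put $A_0=A+BK_0$. Then $A_0\bar x_k=\bar x_{k+1}$, and the independence of $\bar x_0,\dots,\bar x_{n-1}$ gives $A_0^n=\lambda I$. The plant satisfies $x_{k+1}=A_0x_k+BGz_k+O(\|x_k\|^2)$. Therefore
$$x_{t_{i+1}}=\lambda x_{t_i}+O(\varepsilon s_i^3).$$
Summation gives $x_{t_i}=\lambda^i\xi+O(\varepsilon s_i^3)$ for some vector $\xi$. Since $x_{t_i}/a_i\to v$, this vector is a multiple of $v$. Consequently
$$x_{t_{i+1}}-\Phi x_{t_i}=O(\varepsilon s_i^3). \tag{12}$$

**3) The model is accurate.** By (8), $\|\alpha_i\|+\|\hat e_i\|/|a_i|\lesssim s_i^2+o(\|\beta_i\|)$. The last component of (5) thus reads
$$x_{t_{i+1}}-\Phi x_{t_i}=a_i\big(\Gamma\beta_i+o(\|\beta_i\|)+O(s_i^2)\big).$$
Since $h_0$ is affine, (3) gives $\beta_i\in\mathbb R^n\times\{0\}$, where $\Gamma$ is injective. Comparison with (12) yields $\|\beta_i\|\lesssim\varepsilon s_i$, and hence $\|E_i\|\lesssim\varepsilon s_i$. ∎

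In particular, under Assumptions 1–4, a slow run with $\|E_i\|=\delta_i^{\kappa+o(1)}$ and $\kappa>0$ must have $\kappa=1/2$.

### 4.4 Self-excited convergence

We now construct runs that realize the law, without assuming convergence or excitation. Call a run *self-excited* if
$$\lambda^{-i}\delta_i\to\delta_\infty\in(0,\infty),\qquad \frac{(-1)^iE_i}{\delta_i^{1/2}}\to E_\infty\ne0,\qquad \sigma_i\asymp\delta_i^{3/2}. \tag{13}$$
Such a run is slow, and its model converges exponentially to the true linearization.

**Theorem 3.**

*(a) Let $n=1$, let Assumptions 1–4 hold, and let $f_0$ be of class $C^3$. For every $N\ge3$ there is a self-excited run.*

*(b) Let $n=1$ and $N=3$, and let Assumptions 1–4 hold. There is a nonempty open set of initial data, with the origin in its closure, on which Algorithm 1 produces self-excited runs.*

*(c) Let $n\ge1$, $N=3n$, $L=n$, $Q=I$ and $R,S>0$. Among single-input plants with affine output, there is a nonempty set, open with respect to $(J,H)$, for which Assumptions 1–4 and the conclusion of (b) hold.*

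The proof rescales the closed loop. For a sign $\varsigma\in\{\pm1\}$ and $\chi\in\mathcal X$ with $W(\chi)P\ne0$, define the odd maps
$$b(\chi)=\frac{\bar HV(\lambda^2)PW(\chi)^\top}{\|W(\chi)P\|^2},\qquad \mathcal R(\chi)=\lambda^{-3/2}\big(\mathcal A\chi+\varsigma\,\Pi\mathcal Lb(\chi)\big).$$

**Lemma 4.** *Let Assumptions 1, 2 and 4 hold, and suppose $\mathcal R(\chi^*)=-\chi^*$. If $D\mathcal R(\chi^*)$ is Schur, the conclusion of Theorem 3(b) holds. If $f_0$ is of class $C^3$, a self-excited run exists even without the Schur condition.*

*Proof.* **1) Rescaled update.** Take $\chi$ in a small compact neighborhood of $\{\pm\chi^*\}$, and let $a\to0$ with sign $\varsigma$. Here $W(\zeta)=asW(\chi)$. Lemma 2 shows that $\sigma\asymp s^3$, so $Z$ has full row rank. It also gives
$$\beta=\varsigma s\,(b(\chi)+o(1)),\qquad\alpha=O(s^2),\qquad\hat e=O(s^4).$$
In particular, the MPC problem is solvable. By (5), $\zeta^+=\mathcal A\zeta+a\mathcal L\beta+O(s^4)$. Hence, uniformly in $\chi$,
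$$a^+=a(\lambda+O(s)),\qquad \chi^+=\mathcal R(\chi)+o(1). \tag{14}$$
For $f_0\in C^3$, the $o(1)$ terms are $O(s)$.

Put $\chi_i=(-1)^i(\chi^*+\psi_i)$ and $\Lambda=-D\mathcal R(\chi^*)$. Then
$$\psi_{i+1}=\Lambda\psi_i+F_i(a_i,\psi_i), \tag{15}$$
where $F_i$ is continuous and $F_i(a,\psi)=O(\|\psi\|^2)+o(1)$ as $a\to0$, uniformly in $i$ and small $\psi$.

Every solution with small $a_0$ on which $\psi_i$ stays small and tends to zero satisfies (13). Indeed, $s_i$ decays geometrically, so $\lambda^{-i}a_i$ has a nonzero limit. Moreover $b(\chi^*)\neq0$, since otherwise $-\lambda^{3/2}$ would be an eigenvalue of $\mathcal A$ on $\mathcal X$.

**2) The Schur case.** Choose a norm in which $\Lambda$ contracts. For small $\eta$, and then small $\bar a$, the open set $\{0<\varsigma a<\bar a,\ \|\psi\|<\eta\}$ is invariant under (14)–(15), and $\psi_i\to0$ on it.

After $\lceil N/n\rceil$ updates, every window is a trajectory of (1). The late even iterates therefore provide genuine initial data in this set, arbitrarily close to the origin. The window depends continuously on the initial data, which proves openness.

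**3) The $C^3$ case.** Choose $r\in(\lambda^{1/2},1)$ different from the modulus of every eigenvalue of $\Lambda$. Consider the set of sequences with $\|\psi_i\|\le\eta r^i$, and fix a small $a_0$ of sign $\varsigma$. For each such sequence, generate $a_i$ by the exact update of $a$. Then $s_i\le s_0r^i$ and $\|F_i(a_i,\psi_i)\|\le c(\eta^2+s_0)r^i$ for all $i\ge0$, with $c$ independent of $\eta$ and $s_0$.

Solve $\psi'_{i+1}=\Lambda\psi_i'+F_i(a_i,\psi_i)$ as follows. Sum forward from zero on the spectral subspace with moduli below $r$, and backward from infinity on the complementary one. This gives $\|\psi_i'\|\le c'(\eta^2+s_0)r^i\le\eta r^i$ if $\eta$ and then $s_0$ are small.

Thus $\psi\mapsto\psi'$ is a continuous self-map of a convex set that is compact in the product topology. By the Schauder–Tychonoff theorem it has a fixed point. Discarding the first $\lceil N/n\rceil$ updates gives the run. ∎

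*Proof of Theorem 3.* Write $N=n\ell$ with $\ell\ge3$.

**1) A plant for part (c).** For $\vartheta,\nu\ne0$, consider the system with components
$$x_j^+=x_{j+1}\ \ (j<n),\qquad x_n^+=\vartheta x_1+u+\nu x_1^2,\qquad y=x_n. \tag{16}$$
Its linearization satisfies Assumption 1, with steady states $x^{\rm s}=y^{\rm s}\mathbf 1$ and $u^{\rm s}=(1-\vartheta)y^{\rm s}$. Since $L=n$, the range of $\Phi$ lies in $\operatorname{span}\mathbf 1$.

Start at $x=\mathbf 1$, and use the linear model whose last state equation is $x_n^+=\hat\vartheta x_1+\hat bu$. The terminal constraint forces all $n$ inputs to equal $(y^{\rm s}-\hat\vartheta)/\hat b$. The cost becomes
$$\hat k(1-y^{\rm s})^2+S(y^{\rm s})^2,\qquad \hat k=\tfrac{n(n+1)}2+nR\,\hat\vartheta^2/\hat b^2,$$
with minimizer $\hat\lambda=\hat k/(\hat k+S)$. The exact model gives $\lambda\in(0,1)$ and $v=\mathbf 1$, so Assumption 2 holds.

For $0\le k<n$, the vector $\bar x_{N+k}$ consists of $n-k$ ones followed by $k$ entries $\lambda$. These vectors are independent, and $Gz=u-(\lambda-\vartheta)x_1$.

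The model perturbation $\tau e_nG$ means $\hat b=1+\tau$ and $\hat\vartheta=\vartheta-\tau(\lambda-\vartheta)$. It gives $Gz=(\hat\lambda-\lambda)/\hat b$ at each of the $n$ steps. The derivative of this quantity at $\tau=0$ is
$$\gamma=-2nR\vartheta\lambda(1-\lambda)^2/S\ne0, \tag{17}$$
and $\Gamma e_n=\gamma\mathbf 1$.

Now perturb the state equation by $\tau\beta G$ with arbitrary $\beta\in\mathbb R^n$. Since $G\bar z_k=0$, the prediction error is $O(\tau^2)$. So $\Gamma\beta$ is the derivative of $x^{\rm s}$. Differentiating the steady-state equation, and using $G(x^{\rm s},u^{\rm s})=\lambda(1-\lambda)$ at $\tau=0$, gives
$$(I-A)\Gamma\beta-\lambda(1-\lambda)\beta\in\operatorname{span}e_n .$$
Hence $\Gamma\beta=0$ implies $\beta\in\operatorname{span}e_n$, and then $\beta=0$ by (17). Assumption 4 follows.

**2) Reduction to a scalar recursion.** The scalar plants in (a), (b) and the plant (16) share three properties:

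- All columns of $\bar H$ equal one vector $\bar\beta$.
- The vector $\Gamma\bar\beta$ is a multiple of $v$.
- The row $W(\mathcal L\bar\beta)$ vanishes except in its last $n$ entries, which equal one number $\kappa\ne0$.

For $n=1$ we have $\kappa=\Gamma\bar\beta/B$, which is nonzero by Assumptions 3 and 4. For (16) we have $\bar\beta=\nu\lambda^{-2\ell}e_n$ and $\kappa=\nu\lambda^{-2\ell}\gamma$.

Let $\mathcal S$ consist of the $\chi\in\mathcal X$ whose last state is a multiple of $v$ and for which $W(\chi)$ is constant on each of its $\ell$ blocks of length $n$. Denote the block values by $\omega(\chi)=(\omega_0,\dots,\omega_{\ell-1})$. The space $\mathcal S$ contains $\Pi\mathcal L\bar\beta$. It is invariant under $\mathcal A$, which shifts $\omega$ and appends a zero.

On block-constant vectors, $P$ acts as the projector $P_0$ in $\mathbb R^\ell$ onto the orthogonal complement of $\mathbf 1$ and $(\lambda^j)_j$. Hence $b(\chi)=\varphi(\omega)\bar\beta$ on $\mathcal S$, and $\mathcal R$ induces
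$$\mathcal R_0(\omega)=\lambda^{-3/2}\big(\omega_1,\dots,\omega_{\ell-1},\varsigma\kappa\varphi(\omega)\big),\qquad \varphi(\omega)=\frac{\langle(\lambda^{2j})_j,P_0\omega\rangle}{\|P_0\omega\|^2}.$$

**3) An alternating solution.** Put $\rho=-\lambda^{3/2}$ and $\omega_j^*=\eta\rho^j$. Then $\mathcal R_0(\omega^*)=-\omega^*$ if
$$\eta^2=\varsigma\kappa\rho^{-\ell}\varphi\big((\rho^j)_j\big). \tag{18}$$
By Lemma 3 with $n=1$ and $N=\ell$, the last factor is defined and nonzero. One choice of $\varsigma$ therefore gives a real solution $\eta\neq0$.

Let $\chi^*\in\mathcal S$ be the unique solution of
$$(\lambda^{3/2}I+\mathcal A)\chi^*=-\varsigma\varphi(\omega^*)\Pi\mathcal L\bar\beta .$$
Applying $\omega(\cdot)$ yields an invertible triangular system, which $\omega^*$ also solves. Thus $\omega(\chi^*)=\omega^*$ and $\mathcal R(\chi^*)=-\chi^*$. Lemma 4 proves (a).

**4) Stability for $\ell=3$.** The map $b$ depends only on $W(\chi)$ and takes values in $\operatorname{span}\bar\beta$. So $D\mathcal R(\chi^*)$ preserves the flag
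$$\mathcal S\cap\ker W\ \subset\ \mathcal S\ \subset\ \mathcal X .$$
On the first space and on $\mathcal X/\mathcal S$ it acts as $\lambda^{-3/2}\mathcal A$, which is Schur there. Its remaining eigenvalues are eigenvalues of $D\mathcal R_0(\omega^*)$.

The range of $P_0$ is spanned by the coefficient vector $p=(\lambda,-1-\lambda,1)$ of $p(z)=(z-1)(z-\lambda)$. Hence $\varphi(\omega)=p(\lambda^2)/\langle p,\omega\rangle$. Linearizing in the relative perturbations of $\omega_j^*$ shows that $-D\mathcal R_0(\omega^*)$ has characteristic polynomial
$$z^3+\pi_2z^2+\pi_1z+\pi_0,\qquad \pi_j=p_j\rho^j/p(\rho).$$
Since $\rho<0$, the $\pi_j$ are positive, and they sum to one. A root with $|z|\ge1$ would express $-1$ as a convex combination of $z^{-1},z^{-2},z^{-3}$ with positive weights. This forces $z^{-1}=z^{-2}=-1$, which is impossible. Thus $D\mathcal R(\chi^*)$ is Schur, and Lemma 4 proves (b).

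**5) Perturbation.** Assumptions 1, 2 and 4 persist under small changes of (16) that keep the output affine. After identifying nearby spaces $\mathcal X$ through $\Pi$, the map $\mathcal R$ depends smoothly on $(J,H)$ near $\chi^*$. By the implicit function theorem, the alternating point persists, and its Jacobian remains Schur.

Since $\bar x_0,\dots,\bar x_{n-1}$ are independent, Assumption 3 holds on an open dense subset of this neighborhood. Lemma 4 proves (c). ∎

## 5 Example

Take (16) with $n=1$, that is,
$$x_{t+1}=\vartheta x_t+u_t+\nu x_t^2,\qquad y_t=x_t,$$
with $N=3$, $L=1$ and $Q=1$. Then $\lambda=(1+R\vartheta^2)/(1+R\vartheta^2+S)$.

Let $\hat B_t$ be the estimated input gain. On the runs of Theorem 3(b), Lemma 4 gives $(\hat B_t-1)^2/x_t\to\varsigma\nu^2\lambda^{-12}\varphi(\omega^*)^2$. Substituting (17) and (18), we obtain
$$\lim_{t\to\infty}\frac{(\hat B_t-1)^2}{x_t}=\frac{\nu S(1+\lambda)}{2R\vartheta\,\lambda^{5/2}(1+\lambda^{1/2})(1+\lambda^{3/2})}. \tag{19}$$
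This limit does not depend on the initial data within the open set. For $\vartheta=1/2$, $\nu=R=1$ and $S=15/4$, it equals $800/9$. Each step then asymptotically multiplies the state by $1/4$ and the gain error by $-1/2$.

Dividing (19) by $1-\lambda$ gives the limit of $(\hat B_t-1)^2/(x_t-x_{t+1})$. As $S\to0$, this tends to $\nu(1+R\vartheta^2)/(4R\vartheta)$. Slowing the loop therefore improves the model only as the square root of the step length.

The curvature is essential. For $\nu=0$, the model is exact whenever it is defined. Near the setpoint the controller then applies a fixed linear feedback, and the data matrix loses rank within three steps.

## 6 Conclusion

The Taylor remainder has two effects in the scheme of [1]. Under Assumptions 1–3, it prevents slow runs from identifying the plant faster than the square root of their distance from the setpoint. On the open sets of Theorem 3, it also sustains an alternating excitation that makes both state and model converge.

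Theorems 1 and 2 concern convergent, noise-free runs without regularization, and their bounds hold along subsequences. The open sets of Theorem 3 are not neighborhoods of the setpoint, so we do not claim local stability. It remains open whether typical small initial data lead to convergence for long windows, and which exponents arise without a dominant real mode.
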